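# Beyond Hilbert–Schmidt: Sharp window exponents for tame propagator generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propagator learning fits a phase and an amplitude on a frequency window $|\xi|\le\Xi$ in $\mathbb R^d$ and certifies the resulting operator through its residuals. The available certificate uses the Hilbert–Schmidt norm, which multiplies a uniform residual by $\Xi^{d/2}$. We determine how much of this factor is necessary. Consider scalar transport with analytic velocity, exact Cauchy data, small residuals, and generators from a tame (o-minimal) family, such as a tanh network of fixed architecture with unrestricted weights. For $2\le q\le\infty$, the operator error is at most $C_\varepsilon\Xi^{\sigma+\varepsilon}$ times the $L^q$ norm of the residuals, where $\sigma=\max\{0,\ d/2-1-(d-1)/q\}$. Small explicit networks show that this exponent is optimal. For uniform residuals it is zero in one and two dimensions, and $d/2-1$ beyond. For $d\ge2$ and $q\ge2$, a window-independent certificate holds for all architectures with semialgebraic activations exactly when $q<2(d-1)/(d-2)$. One sine neuron restores the full Hilbert–Schmidt loss. The constants depend on the architecture and are not explicit in general. For uniform errors and constant coefficients, we also bound them by the number of oscillations along coordinate lines.

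## 1. Introduction

A learned propagator is meant to serve initial conditions that it has never seen, so its natural error measure is the operator norm. The microlocal neural operator (MiNO) of N'guessan and Kim (2026) learns a phase and an amplitude from the eikonal and transport equations. Their Corollary 4.2 and Theorem 4.9 control the operator error by bounding the Hilbert–Schmidt norm of the error kernel.

That step discards the oscillation of the kernel, and its cost grows with the frequency window. A residual of size $\delta$ throughout a window of radius $\Xi$ gives the bound $\delta\,\Xi^{d/2}$. Sharp fronts need wide windows, because their truncation tail decays only like $\Xi^{-1/2}$. The certificate thus weakens in the regime for which the method was designed.

For arbitrary generators the loss is unavoidable, since the error can oscillate so as to cancel the exact phase. A network of fixed size with nonperiodic activations is more restricted. Large weights can make its derivatives arbitrarily large, but it changes monotonicity a bounded number of times along any line. Finiteness properties of this kind are expressed by *tameness* (Sec. 2.2).

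We find how much tameness improves the certificate. Put
$$
\sigma_d(q):=\max\Big\{0,\ \frac d2-1-\frac{d-1}{q}\Big\},\qquad
q_d:=\begin{cases}\infty,&d\le2,\\ 2(d-1)/(d-2),&d\ge3.\end{cases}\tag{1}
$$
For residuals measured in $L^q$, the Hilbert–Schmidt bound and Hölder's inequality give the window exponent $d(1/2-1/q)$. The optimal exponent for tame families is $\sigma_d(q)$, which is strictly smaller for every $q>2$. Table 1 lists the first cases.

**Table 1.** Window exponents for uniform residuals, and window-independent certificates for subanalytic families.

| $d$ | Hilbert–Schmidt exponent | Optimal tame exponent | Window-independent range proved here |
|---|---|---|---|
| 1 | $1/2$ | $0$ | $2\le q<\infty$ |
| 2 | $1$ | $0$ | $2\le q<\infty$, optimal |
| 3 | $3/2$ | $1/2$ | $2\le q<4$, optimal |
| 4 | $2$ | $1$ | $2\le q<3$, optimal |

The closest earlier idea is the stationary set method of Basu et al. (2026) for scalar oscillatory integrals. Appendix A discusses that method and the classical bounds for rough symbols.

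**Contributions.**

1. *Symbol bounds without derivative bounds.* For a tame dispersive phase, tame symbols have operator norm at most $C_\varepsilon\Xi^{\sigma_d(q)+\varepsilon}$ times their $L^q$ norm. For subanalytic symbols and $2\le q<q_d$, there is no window factor (Theorem 3.5).
2. *Improved certificates.* The same bounds hold for the reconstruction error and, for analytic scalar transport, in terms of small residuals (Corollaries 3.6–3.8). Proposition 3.9 gives explicit dependence on the number of oscillations when $q=\infty$.
3. *Matching examples.* The exponent $\sigma_d(q)$ is optimal already for constant advection. For $d\ge2$, the window-independent bound fails at $q=q_d$. Without tameness, the Hilbert–Schmidt exponent cannot be lowered (Theorem 4.1).

## 2. Generator classes and certificate formulation

### 2.1. Reconstruction on a frequency window

Fix a closed ball $R\subset\mathbb R^d$, and let $K:=\{|\xi|\le\Xi\}$ with $\Xi\ge2$. For a real phase $\phi$ and a complex symbol $a$ on $R\times K$, set
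$$
T_{\phi,a}v(x):=\int_K e^{i\phi(x,\xi)}a(x,\xi)v(\xi)\,d\xi,\qquad
F^K_{\phi,a}u_0:=(2\pi)^{-d/2}\,T_{\phi,a}\widehat u_0 ,
$$
where the Fourier transform is unitary. We also write $T_{\phi,a}$ for the kernel $ae^{i\phi}$ on other product domains. An unmarked norm is the $L^2\to L^2$ operator norm. Norms $\|\cdot\|_q$ use unnormalized Lebesgue measure, so the Hilbert–Schmidt bound reads $\|T_{\phi,a}\|\le\|a\|_2$.

**Definition 2.1 (Dispersive phase).** A real function $\phi$ on $R\times\mathbb R^d$ is *dispersive* if there is $C_0$ such that
$$
\|T_{\tau\phi,1}\|\le C_0|\tau|^{-d/2}\qquad\text{for all }\tau\ne0\text{ and all }\Xi.\tag{2}
$$

By Plancherel's theorem, Eq. (2) holds for $\phi=Y(x)\cdot\xi-tp(\xi)$ when $Y$ is a $C^1$ diffeomorphism near $R$. This covers scalar transport and the free Schrödinger and half-wave multipliers. By rescaling $\xi$, it also holds for any phase that is positively homogeneous of degree one and for which $T_{\phi,1}$ is bounded uniformly in $\Xi$.

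### 2.2. Tame and subanalytic families

**Definition 2.2 (Generator classes).** A function is *subanalytic* if it is definable in $\mathbb R_{\rm an}$. That is, its graph is described by a first-order formula built from polynomials and restrictions of analytic functions to compact cubes. It is *tame* if it is definable in $\mathbb R_{\rm an,exp}$, where the real exponential is also allowed. Complex functions are treated through their real and imaginary parts. A family $(f_w)$ with a finite-dimensional parameter $w$ is tame or subanalytic if $(w,z)\mapsto f_w(z)$ is.

A fixed computational graph of sums, products, and tanh, sigmoid, softplus or ReLU activations gives a tame family, with the weights as an unbounded parameter. The family is subanalytic if the activations are semialgebraic, as are $\max(s,0)^k$ and $s/\sqrt{1+s^2}$. Sine features are allowed when their arguments stay in a fixed bounded interval.

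We use three published facts. The first two follow from the o-minimality of $\mathbb R_{\rm an,exp}$ (van den Dries et al., 1994) and $C^k$ cell decomposition (van den Dries and Miller, 1996). The third follows from Cluckers and Miller (2011, Theorem 1.3).

- **(F1)** Tame functions are Borel and continuous off a null set. Both classes are closed under first-order definitions, including composition, inversion, limits and differentiation. We assign the value zero where an expression is undefined.
- **(F2)** Given $k$ and finitely many tame families of real functions on $[0,1]$, there are an integer $J$ and tame functions $0=z_0(w)\le\dots\le z_J(w)=1$ with the following property. On each $(z_{j-1}(w),z_j(w))$, each function is $C^k$ and is everywhere positive, everywhere negative, or zero.
- **(F3)** If $f(w,z)$ is subanalytic and integrable in $z$ for every $w$, then $\int f(w,z)\,dz$ is tame.

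Constants may depend on the family but never on its parameter. We freely add $\Xi$, thresholds and scaling factors to that parameter.

## 3. Theory of window-dependent certification

Section 3.1 replaces an oscillatory operator by a positive one. Section 3.2 estimates the positive operator, and Sec. 3.3 passes to residuals. Section 3.4 is independent of o-minimality. All proofs are in Appendix B.

### 3.1. Stationary-set control of rough kernels

Let $W(s):=(1+|s|)^{-2}$, so that $W(s)W(s')\le W(s+s')$. For kernel data $\phi(x,y)$ and $a(x,y)$, define
$$
\Lambda(\phi,a):=\sup_{f,g}\Big\|\,v\mapsto\int|a(x,y)|\,W\big(\phi(x,y)-f(x)-g(y)\big)\,v(y)\,dy\,\Big\|,
$$
where $f$ and $g$ range over real measurable functions. This quantity measures the part of $a$ on which the phase is nearly separable. It is monotone in $|a|$ and is at most $\|a\|_2$.

**Lemma 3.1 (Tame superposition).** *Let $a(w,z)$ and $\Phi(w,z)$ be tame, with $z\in[0,1]^n$, $|a|\le1$ and $\Phi$ real. Let $0<\theta<1$. There are a finite positive Borel measure $\nu$ on a Euclidean space, independent of $w$, and tame functions $b(w,\omega)$ and $G(w,\omega)$, with $G$ real, such that*
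$$
\int a\,e^{i\Phi}\,dz=\int b\,e^{iG}\,d\nu(\omega),\qquad
|b|\le\Big(\int|a|\,W(\Phi-G)\,dz\Big)^{\theta}.\tag{3}
$$

**Lemma 3.2 (Kernels on a cube).** *Let $(\phi,a)$ range over a tame family on $[0,1]^d\times[0,1]^d$, and let $0<\varepsilon<1$. There is $C$ such that, whenever $|a|\le H$,*
$$
\|T_{\phi,a}\|\le C\,\Lambda(\phi,a)^{1-\varepsilon}H^{\varepsilon}.
$$

Rescaling a window to the unit cube makes $H$ depend on $\Xi$. For subanalytic symbols, the next lemma removes all reference to the size of the domain.

**Lemma 3.3 (Domain-independent bound).** *On $\mathbb R^d\times\mathbb R^d$, let $\phi$ be real and tame. Let $a$ range over a subanalytic family in which each member is bounded and has bounded support, not necessarily uniformly. For $0<\varepsilon<1$ there is $C$ such that*
$$
\|T_{\phi,a}\|\le C\,\Lambda(\phi,a)^{1-\varepsilon}\|a\|_2^{\varepsilon}.
$$

### 3.2. Symbol bounds and reconstruction stability

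In this subsection, all symbol norms are taken over $R\times K$.

**Lemma 3.4 (Stationary sets of a dispersive phase).** *Let $\phi$ be dispersive and $2\le q\le\infty$. For every measurable $a$,*
$$
\Lambda(\phi,a)\le C\,\Xi^{\sigma_d(q)}(\log\Xi)\,\|a\|_q .
$$
*The logarithm can be omitted if $q\ne q_d$.*

**Theorem 3.5 (Operator bounds for tame symbols).** *Let $\phi$ be tame and dispersive, and let $a$ range over a tame family on $R\times\mathbb R^d$.*

*(i) For $2\le q\le\infty$ and $\varepsilon>0$,*
$$
\|T_{\phi,a}\|\le C\,\Xi^{\sigma_d(q)+\varepsilon}\|a\|_q .
$$

*(ii) If the family is subanalytic and $2\le q<q_d$, then*
$$
\|T_{\phi,a}\|\le C\|a\|_q .
$$

*In both cases, $C$ is independent of $\Xi$ and of the member of the family.*

Now let $(\phi,A)$ be a tame exact generator, with $\phi$ dispersive and $A$ bounded. Let $(\widetilde\phi,\widetilde A)$ range over a tame family with $\widetilde\phi$ real, and put
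$$
e_\phi:=\widetilde\phi-\phi,\qquad e_A:=\widetilde A-A,\qquad \mathcal E_q:=\|e_\phi\|_q+\|e_A\|_q .
$$
The learned phase need not be homogeneous or nondegenerate.

**Corollary 3.6 (Reconstruction stability).** *Let $2\le q\le\infty$ and $\varepsilon>0$. If $\|e_\phi\|_q\le1$, then*
$$
\|F^K_{\widetilde\phi,\widetilde A}-F^K_{\phi,A}\|\le C\,\Xi^{\sigma_d(q)+\varepsilon}\,\mathcal E_q .
$$
*If the exact generator and the learned family are subanalytic and $q<q_d$, the bound is $C\mathcal E_q$.*

### 3.3. Scalar-transport residuals and full-solution error

Let $c$ be a real-analytic vector field on $\mathbb R^d$, and fix $t>0$. Assume that its flow $X(s;t,x)$, with $X(t;t,x)=x$, exists for $0\le s\le t$ and $x\in R$. The propagator of $\partial_tu+c\cdot\nabla u=0$ is $S_c(t)u_0=u_0\circ X(0;t,\cdot)$. Its truncation $S_c^K(t)$ has phase $X(0;t,x)\cdot\xi$ and amplitude one.

Let $\widetilde\phi(s,z,\xi)$ and $\widetilde A(s,z,\xi)$ be $C^1$, with $\widetilde\phi$ real and with exact Cauchy data $z\cdot\xi$ and $1$. Suppose that their time-$t$ slices belong to a fixed tame family, and write $\widetilde F^K(t)$ for their reconstruction. Define
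$$
r_\phi:=(\partial_s+c\cdot\nabla_z)\widetilde\phi,\qquad
r_A:=(\partial_s+c\cdot\nabla_z)\widetilde A,\qquad
\mathcal R_q:=\|r_\phi\|_{L^q(\mathcal Q_t)}+\|r_A\|_{L^q(\mathcal Q_t)},
$$
where $\mathcal Q_t:=\{(s,z,\xi):0<s<t,\ z\in X(s;t,R),\ \xi\in K\}$. Let $\kappa$ bound $|\operatorname{div}c|$ on this tube, and put $\Gamma_q:=e^{\kappa t/q}t^{1-1/q}$.

**Corollary 3.7 (Residual-to-propagator stability).** *Let $2\le q\le\infty$ and $\varepsilon>0$. If $\Gamma_q\mathcal R_q\le1$, then*
$$
\|\widetilde F^K(t)-S^K_c(t)\|\le C\,\Xi^{\sigma_d(q)+\varepsilon}\,\mathcal R_q .
$$
*For a subanalytic family and $q<q_d$, the bound is $C\mathcal R_q$.*

**Corollary 3.8 (Full-solution bound for Sobolev data).** *Let $\gamma>\max\{0,d/2-1\}$ and $t\mathcal R_\infty\le1$. With $C$ independent of the window, every $u_0\in H^\gamma$ satisfies*
$$
\|\widetilde F^K(t)u_0-S_c(t)u_0\|_{L^2(R)}
\le C\,\mathcal R_\infty\|u_0\|_{H^\gamma}+e^{\kappa t/2}\|\widehat u_0\|_{L^2(\mathbb R^d\setminus K)} .
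$$

The indicator of an interval or a disc lies in $H^\gamma$ for $\gamma<1/2$. For these data in $d\le2$, the error is therefore $O(\mathcal R_\infty+\Xi^{-1/2})$. From the same uniform residual, Corollary 4.11 of N'guessan and Kim (2026) gives $O(\Xi^{d/2}\mathcal R_\infty+\Xi^{-1/2})$.

### 3.4. Explicit dependence on the number of oscillations

**Proposition 3.9 (Symbols of bounded line variation).** *Let $a$ be Borel with $|a|\le1$, and let it vanish outside $[-1,1]^d\times[-\Xi,\Xi]^d$. Suppose that its total variation is at most $V\ge1$ on every line parallel to an $x$-axis. Put $m=2$ if the same holds on every line parallel to a $\xi$-axis, and $m=1$ otherwise. Then*
$$
\|T_{x\cdot\xi,\,a}\|\le C_d\,V^{m/2}\times
\begin{cases}\Xi^{(d-m)/2},&d>m,\\ \log^2\Xi,&d\le m.\end{cases}
$$

To apply this, take $\phi=x\cdot\xi-tp(\xi)$, $A=1$, $R\subset[-1,1]^d$ and $0<\mathcal E_\infty\le1$. Suppose that $e_\phi$, $\operatorname{Re}e_A$ and $\operatorname{Im}e_A$ are continuous, with at most $N$ intervals of monotonicity on each coordinate line. Then $\mathbf 1_{R\times K}(e^{ie_\phi}\widetilde A-1)/\mathcal E_\infty$ satisfies the hypothesis with $m=2$ and $V=O(N)$. For $d\ge3$, the reconstruction error is thus at most $C_dN\,\Xi^{d/2-1}\mathcal E_\infty$, with no $\varepsilon$ loss.

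## 4. Extremal generators

**Construction.** Let $c$ be constant, let $B$ be the closed unit ball, and take $R=ct+B$. For a bounded smooth real function $g$ and $\delta>0$, consider
$$
\widetilde\phi(s,z,\xi)=(z-cs)\cdot\xi+\delta s\,g(z-cs,\xi),\qquad \widetilde A=1 .\tag{4}
$$
The Cauchy data are exact, $r_A=0$, and $r_\phi=\delta g(z-cs,\xi)$. Any linear certificate valid for these generators at small residual has constant at least
$$
\mathcal C_q(g,\Xi):=\lim_{\delta\to0}\frac{\|\widetilde F^K(t)-S_c^K(t)\|}{\mathcal R_q}.
$$
Let $\eta(s)$ be either $1-\tanh^2s$ or $(1+s^2)^{-1}$, and write $\langle\xi\rangle:=(1+|\xi|^2)^{1/2}$.

**Theorem 4.1 (Lower bounds).** *Let $2\le q\le\infty$. For all sufficiently large $\Xi$, the following bounds hold with constants independent of $\Xi$.*

*(a) If $g=\prod_j\eta(\xi_j)$, then $\mathcal C_q\gtrsim1$.*

*(b) If $d\ge2$ and $g=\eta(y\cdot\xi)$, then $\mathcal C_q\gtrsim\Xi^{d/2-1-(d-1)/q}$.*

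*(c) If $d\ge2$ and $g=\eta(y\cdot\xi)\langle\xi\rangle^{1-d/2}$, then $\mathcal C_{q_d}\gtrsim(\log\Xi)^{1/(2d-2)}$.*

*(d) If $g=\cos(y\cdot\xi)$, then $\mathcal C_q\gtrsim\Xi^{d(1/2-1/q)}$.*

**Interpretation.** With the first choice of $\eta$, examples (a) and (b) are fixed tanh networks with product gates. They show that $\sigma_d(q)$ cannot be lowered. With the second choice, examples (b) and (c) are semialgebraic. They show that for $d\ge2$ the window-independent bound fails at every $q\ge q_d$. Example (d) differs from (b) only in its activation, and it attains the Hilbert–Schmidt exponent.

**Remark 4.2 (Accurate geometry with an unbounded error).** In example (b), fix a small $\delta$ independently of $\Xi$. The time-$t$ phase is $h(y\cdot\xi)$, where $y=x-ct$ and $h(s)=s+\delta t\eta(s)$. Its gradients are $h'y$ and $h'\xi$, and its mixed Hessian has determinant $(h')^{d-1}(h'+sh'')=1+O(\delta)$. The learned relation is therefore nondegenerate and has relative accuracy $O(\delta)$ at all frequencies. Nevertheless, the operator error is at least of order $\delta\,\Xi^{d/2-1}$, which is unbounded for $d\ge3$.

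## 5. Discussion and conclusions

### 5.1. Applicability and scope

The estimates concern continuous residual norms and the continuous reconstruction integral. Collocation and quadrature errors are separate. The gain also requires control of a norm with $q>2$: by example (a), the original $L^2$ certificate already has the optimal exponent.

The MiNO experiments use sinusoidal features of fixed scale in $\xi$. Their number of periods grows with the window, so Theorem 3.5 applies only if those features are rescaled with $\Xi$. Without rescaling, a network with tame activations and bounded spatial feature frequencies is still a tame family in $x$, with the feature offsets as parameters. By (F2), Proposition 3.9 then applies with $m=1$ and gives the exponent $(d-1)/2$ for constant coefficients. We do not know whether that exponent is optimal for this architecture.

Two further points remain open. We give no explicit constants in Theorem 3.5, and we prove its window-independent part only for subanalytic families. For tanh networks the factor $\Xi^\varepsilon$ remains.

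### 5.2. Conclusions

For tame generators, the Hilbert–Schmidt exponent $d(1/2-1/q)$ can be lowered by $1-1/q$, or to zero if that comes first, and no further. In one and two dimensions, a small uniform residual certifies an analytic transport propagator with subpolynomial dependence on the window. From three dimensions on, one gated neuron forces a power loss.

## Appendix A. Related work

### A.1. Residual certificates

The generator formulation, the passage from residuals to generator error along characteristics, and the separation of the frequency tail are taken from N'guessan and Kim (2026). Our upper bounds replace their Hilbert–Schmidt step. Eiras et al. (2024) and Mukherjee et al. (2026) verify domain-wide residual bounds for solution-field networks, which is the kind of input needed at $q=\infty$. The use of o-minimality to obtain weight-independent statements about networks goes back to Macintyre and Sontag (1993).

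### A.2. Operator bounds for rough symbols

The theorem of Calderón and Vaillancourt (1971) and its refinements (Coifman and Meyer, 1978) require derivative bounds. Proposition 3.9 uses their method of almost orthogonality, with line variation in place of smoothness. Kenig and Staubach (2007) allow roughness in $x$ but assume smoothness in $\xi$. For the Weyl quantization, Simon (1992) showed that no $L^q$ norm with $q>2$ controls the operator norm of general symbols.

In one dimension, the Carleson–Hunt theorem bounds pseudo-differential operators whose symbols are bounded and have uniformly bounded variation in $\xi$. The main content of our results therefore lies in $d\ge2$. A logarithmic obstruction for bounded symbols in two dimensions already appears in Fefferman (1971). Examples (b) and (c) concentrate on the incidence relation of the spherical Radon transform, whose smoothing order $(d-2)/2$ is classical (Strichartz, 1981).

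### A.3. Stationary sets and tame integration

Basu et al. (2026) bound a scalar oscillatory integral with semialgebraic phase by the measure of its largest stationary set. Lemmas 3.1–3.3 adapt that idea to operators with rough tame symbols. Phong et al. (2001) prove uniform operator estimates on algebraic domains for functions of one variable. Cluckers et al. (2018) construct a class of oscillatory subanalytic functions that is stable under integration. Lemma 3.1 is a quantitative substitute for such stability that also permits the real exponential.

Deriving sublevel-set bounds from oscillatory decay by Fourier inversion, as in Lemma 3.4, is a known device (Carbery et al., 1999). The change of variables in Lemma 3.3 is that of Rosenblatt (1952). We are not aware of an earlier determination of the exponent or the range in Eq. (1) for tame symbols.

## Appendix B. Proofs

### B.1. Stationary-set control

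**Proof of Lemma 3.1.** Representations of the form in Eq. (3) can be added by taking disjoint unions of their measure spaces. Fixed positive factors can be absorbed into $\nu$, and unimodular factors into $b$. We may therefore assume that $a$ is real and treat boundedly many pieces separately.

*Step 1: partition for $n=1$.* Put
$$
M(s):=\int_0^1|a|\,W(\Phi-s)\,dz\le1,\qquad \mathcal D:=(\Phi')^{-1}\partial_z .
$$
Apply (F2), with smoothness $C^5$, to $a$, $a'$, $\Phi$, $\Phi'$ and $\mathcal D^k(a/|\Phi'|)$ for $0\le k\le4$. On each resulting interval $I$, the function $|a|$ is monotone. Either $\Phi$ is constant on $I$, or it maps $I$ diffeomorphically onto an interval $(\alpha,\beta)$. In the second case at least one endpoint is finite, because $\Phi$ keeps its sign.

If $\beta-\alpha>2$, call the preimage of $(\alpha+1,\beta-1)$ *fast*. The rest of $[0,1]$ consists of finitely many points and boundedly many *slow* intervals, on each of which $\Phi$ varies by at most $2$.

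All endpoints and case distinctions are tame in $w$ by (F1). We reserve a fixed measure for each possible term below, and set $b=G=0$ when that term is absent. Thus $\nu$ will not depend on $w$.

*Step 2: slow intervals.* Parameterize a slow interval $I'$ by the distance $\omega$ from the endpoint toward which $|a|$ increases. Since $W\ge1/9$ on $[-2,2]$, the point $z=z(\omega)$ satisfies
$$
\omega|a(z)|\le\int_{I'}|a|\le9M(\Phi(z)).
$$
Because $|a|\le1$, it follows that $|a(z)|\le|a(z)|^\theta\le(9/\omega)^\theta M(\Phi(z))^\theta$. Take
$$
G=\Phi(z),\qquad b=(\omega/9)^\theta a(z),\qquad d\nu=(9/\omega)^\theta\,d\omega\ \text{ on }(0,1),
$$
with $b=G=0$ for $\omega\ge|I'|$. This measure is finite because $\theta<1$.

*Step 3: fast intervals.* Let $\rho:=(a/|\Phi'|)\circ\Phi^{-1}$ on $(\alpha,\beta)$. Then $\int|\rho|\le1$, and $\rho,\rho',\dots,\rho^{(4)}$ keep their signs. Fix $s$ with $\omega:=\min(s-\alpha,\beta-s)\ge1$, and fix $0\le k\le3$.

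The function $|\rho^{(k)}|$ is monotone, so it is at least $|\rho^{(k)}(s)|$ on one of $(s-\omega,s)$ and $(s,s+\omega)$. On that interval choose a nonnegative bump function of integral one whose $k$th derivative is $O(\omega^{-k-1})$. Integrating $\rho^{(k)}$ against it and moving the derivatives gives
$$
|\rho^{(k)}(s)|\le C\omega^{-k-1}\int_{s-\omega}^{s+\omega}|\rho|
\le C\omega^{-k-1}\min\{1,\ (1+\omega)^2M(s)\}.\tag{B.1}
$$
The contribution of the fast interval is
$$
\int_{\alpha+1}^{\beta-1}e^{is}\rho\,ds
=\Big[e^{is}(-i\rho+\rho'+i\rho'')\Big]_{\alpha+1}^{\beta-1}
-i\int_{\alpha+1}^{\beta-1}e^{is}\rho'''\,ds .
$$
By Eq. (B.1), a boundary term at infinity vanishes. A finite boundary term has $\omega=1$, so it is $e^{is}$ times a coefficient of size at most $CM(s)\le CM(s)^\theta$. It is represented by a point mass, with $G=s$.

Split the last integral according to which of $\alpha,\beta$ is nearer, and parameterize each part by $\omega$. Equation (B.1) gives $|\rho'''(s)|\le C\omega^{-2}M(s)$. Take $G=s$, $b=-i\omega^2\rho'''(s)/C$ and $d\nu=C\omega^{-2}d\omega$ on $(1,\infty)$, with $b=G=0$ outside the range of $\omega$. This proves the case $n=1$.

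*Step 4: induction.* Write $z=(z_1,z')$ and $\vartheta=\sqrt\theta$. Apply the case $n=1$ with exponent $\vartheta$ and parameter $(w,z')$ to obtain $b_1,G_1,\nu_1$. Note that $|b_1|\le1$. Apply the case $n-1$ to $\int b_1e^{iG_1}dz'$, with exponent $\vartheta$ and parameter $(w,\omega_1)$, to obtain $b,G,\nu_2$.

Fubini's theorem gives the identity in Eq. (3) with $\nu=\nu_1\otimes\nu_2$. The measure $W(G_1-G)\,dz'$ has mass at most one, so Hölder's inequality gives
$$
|b|^{1/\vartheta}\le\int|b_1|\,W(G_1-G)\,dz'
\le\Big(\iint|a|\,W(\Phi-G_1)\,W(G_1-G)\,dz_1\,dz'\Big)^{\vartheta}.
$$
The inequality $W(s)W(s')\le W(s+s')$ completes the proof. ∎

**Proof of Lemma 3.2.** Passing to the tame family $(a/H)\mathbf 1_{|a|\le H}$, we may assume $H=1$. Then $\Lambda:=\Lambda(\phi,a)\le1$. Write $T=T_{\phi,a}$, and consider the alternating products
$$
T_0=T,\qquad T_1=T^*T,\qquad T_2=TT^*T,\qquad\dots
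$$
Since $T_k^*T_k=(T^*T)^{k+1}$, we have $\|T_k\|=\|T\|^{k+1}$.

Fix $0<\theta<1$. We claim that the kernel of $T_k$ has the form
$$
\int b_k(x,y_0,\omega)\,e^{iG_k(x,y_0,\omega)}\,d\nu_k(\omega),\qquad
|b_k|\le1,\qquad \|b_k(\cdot,y_0,\omega)\|_2\le\Lambda^{\theta+\dots+\theta^k}.
$$
Here $b_k$ and $G_k$ are tame jointly with the family parameter $w$, and $\nu_k$ is finite and independent of $w$. For $k=0$, take $b_0=a$, $G_0=\phi$ and a unit point mass.

Suppose the next factor is $T$. Apply Lemma 3.1, with parameter $(w,x,y_0,\omega)$, to
$$
\int a(x,y)\,b_k(y)\,e^{i(\phi(x,y)+G_k(y))}\,dy .
$$
This gives $b_{k+1}$, $G_{k+1}$ and a product measure $\nu_{k+1}$. With all variables except $x$ fixed,
$$
|b_{k+1}(x)|\le\Big(\int|a(x,y)|\,W\big(\phi(x,y)-G_{k+1}(x)+G_k(y)\big)\,|b_k(y)|\,dy\Big)^{\theta}.
$$
The definition of $\Lambda$ and Jensen's inequality on the unit cube give $\|b_{k+1}\|_2\le(\Lambda\|b_k\|_2)^\theta$. The adjoint has the same $\Lambda$ because $W$ is even, so the same step applies to $T^*$. The claim follows.

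Minkowski's inequality now bounds the Hilbert–Schmidt norm of $T_k$:
$$
\|T\|^{k+1}\le\|T_k\|_{\rm HS}\le C_{k,\theta}\,\Lambda^{k\theta^k}.
$$
Choose $k$ large and then $\theta$ close to one, so that $k\theta^k/(k+1)\ge1-\varepsilon$. ∎

**Proof of Lemma 3.3.** Normalize $\|a\|_2=1$, so that $0<\Lambda:=\Lambda(\phi,a)\le1$. Introduce the probability densities
$$
\mu(x):=\int|a(x,y)|^2\,dy,\qquad \widetilde\mu(y):=\int|a(x,y)|^2\,dx .
$$
Let $\mu_j(x_1,\dots,x_j)$ be the marginals of $\mu$, with $\mu_0=1$, and define $U=(U_1,\dots,U_d)$ by
$$
U_j(x):=\frac{1}{\mu_{j-1}(x_1,\dots,x_{j-1})}\int_{-\infty}^{x_j}\mu_j(x_1,\dots,x_{j-1},s)\,ds .
$$
Each numerator and denominator is an everywhere convergent integral of a subanalytic function. By (F3), $\mu$ and $U$ are tame families. Changing variables successively in $x_d,\dots,x_1$ shows that $U$ pushes $\mu\,dx$ forward to Lebesgue measure on $[0,1]^d$.

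Let $\Omega$ be the tame set of points at which $\mu$ is positive and continuous. It has full $\mu$-measure by (F1). For $x\in\Omega$, the function $U_j(x_1,\dots,x_{j-1},\cdot)$ is nondecreasing, and it is strictly increasing near $x_j$. Considering the first coordinate in which two points differ shows that $U$ is injective on $\Omega$. Hence
$$
v\mapsto\sqrt\mu\,(v\circ U)
$$
is unitary from $L^2([0,1]^d)$ onto $L^2(\Omega)$. Construct $\widetilde U$ and $\widetilde\Omega$ from $\widetilde\mu$ in the same way. The symbol $a$ vanishes almost everywhere outside $\Omega\times\widetilde\Omega$, so we restrict it to that set.

Conjugating by these unitaries gives an operator on the unit cube. Its phase is $\phi$ and its symbol is $a/\sqrt{\mu\widetilde\mu}$, both composed with $(U^{-1},\widetilde U^{-1})$. These data form a tame family, and neither the operator norm nor $\Lambda$ has changed.

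For $H>0$, split $a=a'+a''$, where $a'$ is the restriction of $a$ to $\{|a|\le H\sqrt{\mu\widetilde\mu}\}$. Lemma 3.2, applied after conjugation, gives $\|T_{\phi,a'}\|\le C\Lambda^{1-\varepsilon/2}H^{\varepsilon/2}$. For the other part,
$$
\int|a''(x,y)|\sqrt{\widetilde\mu(y)}\,dy\le\int\frac{|a(x,y)|^2}{H\sqrt{\mu(x)}}\,dy=\frac{\sqrt{\mu(x)}}{H}.
$$
The symmetric inequality also holds, so Schur's test gives $\|T_{\phi,a''}\|\le1/H$. Taking $H=1/\Lambda$ yields $\|T_{\phi,a}\|\le C\Lambda^{1-\varepsilon}$. ∎

### B.2. Symbol bounds and certificates

**Proof of Lemma 3.4.** Fix $f,g$, and put $\Psi:=\phi-f-g$. Let $u,v\ge0$ have unit $L^2$ norm. Write $q'$ for the conjugate exponent and $p:=2/q'\in[1,2]$. We have
$$
W(s)^{q'}\le\frac1{1+s^2}=\frac12\int e^{-|\tau|}e^{i\tau s}\,d\tau .
$$
The functions $u^{q'}e^{-i\tau f}$ and $v^{q'}e^{-i\tau g}$ have unit $L^p$ norm. Hölder's inequality therefore gives
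$$
\iint|a|\,W(\Psi)\,uv
\le\|a\|_q\Big(\iint\frac{u^{q'}v^{q'}}{1+\Psi^2}\Big)^{1/q'}
\le\|a\|_q\Big(\int e^{-|\tau|}\,\|T_{\tau\phi,1}\|_{L^p\to L^{p'}}\,d\tau\Big)^{1/q'}.
$$
By Eq. (2) and the Hilbert–Schmidt bound, $\|T_{\tau\phi,1}\|\le C\min(\Xi,|\tau|^{-1})^{d/2}$. The $L^1\to L^\infty$ norm is at most one. Riesz–Thorin interpolation gives
$$
\|T_{\tau\phi,1}\|_{L^p\to L^{p'}}\le C\min(\Xi,|\tau|^{-1})^{\beta},\qquad \beta:=d/p'=d(1-q'/2).
$$
The integral in $\tau$ is $O(1)$ for $\beta<1$, $O(\log\Xi)$ for $\beta=1$, and $O(\Xi^{\beta-1})$ for $\beta>1$. Finally,
$$
\frac{\beta-1}{q'}=\frac d2-1-\frac{d-1}q,
$$
and this vanishes only when $d\ge2$ and $q=q_d$. ∎

**Proof of Theorem 3.5.** Restrict $a$ to $R\times K$, extend the data by zero, and normalize $\|a\|_q=1$. The part $a\mathbf 1_{|a|>1}$ has $L^2$ norm at most one because $q\ge2$, so its operator norm is at most one. We may therefore assume $|a|\le1$ and $\|a\|_q\le1$.

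(i) Enclose $R$ and $K$ in cubes, and rescale both unitarily to $[0,1]^d$. The rescaled data form a tame family with $\Xi$ among its parameters. The quantity $\Lambda$ is unchanged, and the new symbol is bounded by $C\Xi^{d/2}$. For any $0<\varepsilon'<1$, Lemmas 3.2 and 3.4 give
$$
\|T_{\phi,a}\|\le C\big(\Xi^{\sigma_d(q)}\log\Xi\big)^{1-\varepsilon'}\,\Xi^{d\varepsilon'/2}.
$$
Take $\varepsilon'<\varepsilon/d$.

(ii) Choose $\bar q$ with $q<\bar q<q_d$. For $k\ge0$, let $a_k$ be the restriction of $a$ to $\{2^{-k-1}<|a|\le2^{-k}\}$. With the threshold as a parameter, all the $a_k$ belong to one subanalytic family of bounded functions with bounded support. They satisfy
$$
\|a_k\|_{\bar q}\le2^{-k(1-q/\bar q)},\qquad \|a_k\|_2\le2^{(k+1)(q/2-1)}.
$$
Lemma 3.4 gives $\Lambda(\phi,a_k)\le C\|a_k\|_{\bar q}$, with $C$ independent of $\Xi$. By Lemma 3.3,
$$
\|T_{\phi,a_k}\|\le C\,2^{-k[(1-\varepsilon)(1-q/\bar q)-\varepsilon(q/2-1)]}.
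$$
For small $\varepsilon$ the bracket is positive, and the series in $k$ converges. ∎

**Proof of Corollary 3.6.** The difference of the reconstructions is $F^K_{\phi,a}$ with $a=e^{ie_\phi}\widetilde A-A$. Since $|a|\le|e_A|+|A||e_\phi|$, we have $\|a\|_q\le C\mathcal E_q$.

The set $Z:=\{|e_\phi|>1\}\subset R\times K$ has measure at most one. Hence $\|a\mathbf 1_Z\|_2\le\|a\|_q$, and the Hilbert–Schmidt bound handles this part. Off $Z$, the factor $e^{ie_\phi}$ involves sine and cosine only on $[-1,1]$. Thus $a\mathbf 1_{|e_\phi|\le1}$ is a tame family, and it is subanalytic if the generators are. Apply Theorem 3.5. ∎

**Proof of Corollary 3.7.** The map $X(0;t,\cdot)$ is an analytic diffeomorphism near $R$. The exact phase is therefore subanalytic and dispersive. Because the Cauchy data are exact,
$$
e_\phi(x,\xi)=\int_0^t r_\phi(s,X(s;t,x),\xi)\,ds,
$$
and likewise for $e_A$. The inverse of $X(s;t,\cdot)$ has Jacobian at most $e^{\kappa t}$. Minkowski's inequality and Hölder's inequality in $s$ give $\mathcal E_q\le\Gamma_q\mathcal R_q$. Apply Corollary 3.6. ∎

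**Proof of Corollary 3.8.** Split $\mathbf 1_K\widehat u_0$ into the part with $|\xi|\le2$, numbered $j=1$, and the shells $2^{j-1}<|\xi|\le2^j$ for $j\ge2$. The $j$th part has $L^2$ norm at most $C2^{-j\gamma}\|u_0\|_{H^\gamma}$. Apply Corollary 3.7 to it with window radius $\min(2^j,\Xi)$, $q=\infty$ and $\varepsilon<\gamma-\sigma_d(\infty)$. Summing in $j$ gives the first term.

The remaining error is $S_c(t)$ applied to the part of $u_0$ with frequencies outside $K$. The Jacobian bound gives the second term. ∎

### B.3. Bounded line variation

**Proof of Proposition 3.9.** Choose $J\ge1$ with $2^{J-1}<\Xi\le2^J$. Let $\chi$ be a Schwartz function of integral one with spectrum in $[-1,1]^d$, and let $S_j$ be convolution with $2^{jd}\chi(2^j\cdot)$. In the variable $x$, use
$$
\Delta_0=S_0,\qquad \Delta_j=S_j-S_{j-1}\quad(0<j<J),\qquad \Delta_J=I-S_{J-1}.
$$
For each $j$, use in the variable $\xi$
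$$
\Delta'_{j,0}=S_{-j},\qquad \Delta'_{j,l}=S_{l-j}-S_{l-j-1}\quad(1\le l\le j),\qquad \Delta'_{j,j+1}=I-S_0 .
$$
Then $a=\sum_{j=0}^J\sum_{l=0}^{j+1}a_{jl}$, where $a_{jl}:=\Delta_j\Delta'_{j,l}a$ satisfies $|a_{jl}|\le C$.

Fix $j,l$. Let $E$ denote an $x$-cube of side $2^{l-j}$, and $D$ a $\xi$-cube of side $2^j$. We claim that, uniformly in the other variable,
$$
\frac1{|E|}\int_E|a_{jl}|\,dx\le CV2^{-l},\qquad
\frac1{|D|}\int_D|a_{jl}|\,d\xi\le C(V2^{-l})^{m-1}.\tag{B.2}
$$
Moving one coordinate at a time shows that the integral of $|a(x-h,\xi)-a(x,\xi)|$ over an $x$-cube of side $L$ is at most $CV|h|L^{d-1}$. For $j\ge1$, the operator $\Delta_j$ integrates such differences against a kernel with absolute first moment $O(2^{-j})$. The operator in $\xi$ is convolution with a measure of bounded total mass. This proves the first estimate for $j\ge1$. For $j=0$ it is trivial, since $l\le1$. The second estimate follows in the same way when $m=2$ and $l\ge1$, and it is trivial otherwise.

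Let $T$ have kernel $e^{ix\cdot\xi}a_{jl}$ on $\mathbb R^d\times\mathbb R^d$. Choose a Schwartz function $\psi$ with spectrum in $[-1,1]^d$ and $\psi\ge1$ on $[-1,1]^d$. Put $\psi_D(\xi):=\psi(2^{-j}(\xi-\xi_D))$, where $\xi_D$ is the center of $D$. With $D$ and $E$ ranging over grids,
$$
\|\mathbf 1_{[-1,1]^d}\,T\,\mathbf 1_{[-\Xi,\Xi]^d}\|
\le C\sup_D\|\psi T\mathbf 1_D\|
\le C\sup_D\|\psi T\psi_D\|
\le C\sup_{D,E}\|\mathbf 1_ET\psi_D\|.
$$
We justify the three inequalities in turn.

- If $j<J$, the function $\psi T(\mathbf 1_Dv)$ has spectrum in $D+[-2^{j+1},2^{j+1}]^d$. These sets have bounded overlap, so Plancherel's theorem applies. If $j=J$, boundedly many cubes $D$ cover the window.
- The second inequality holds because $\psi_D\ge1$ on $D$.
- If $l\le j$, the symbol $a_{jl}\psi_D$ has $\xi$-spectrum in a cube of side $O(2^{l-j})$, so the same orthogonality applies to the adjoint. If $l=j+1$, the cubes $E$ have side $2$, and $\sum_E\sup_E|\psi|$ is finite.

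By Eq. (B.2), the rapid decay of $\psi$ and Schur's test,
$$
\|\mathbf 1_ET\psi_D\|\le C(V2^{-l})^{m/2}(|E||D|)^{1/2}=CV^{m/2}\,2^{l(d-m)/2}.
$$
The sum over $0\le j\le J$ and $0\le l\le j+1$ is at most $CV^{m/2}2^{J(d-m)/2}$ when $d>m$. It is at most $CV^{m/2}J^2$ otherwise. ∎

### B.4. Lower bounds

**Proof of Theorem 4.1.** In the variable $y=x-ct$, the error symbol of Eq. (4) is $e^{i\delta tg}-1=i\delta tg+O(\delta^2)$. Also $\mathcal R_q=\delta t^{1/q}\|g\|_{L^q(B\times K)}$. Hence
$$
\mathcal C_q(g,\Xi)=(2\pi)^{-d/2}\,t^{1-1/q}\,\frac{\|T_{y\cdot\xi,\,g}\|}{\|g\|_{L^q(B\times K)}} .
$$
Write $T=T_{y\cdot\xi,\,g}$.

(a) The denominator is bounded. On $B\times B$ the kernel has real part at least $g\cos1>0$. Testing with $\mathbf 1_B$ on both sides gives $\|T\|\gtrsim1$.

For (b) and (c), let $\ell\in\{0,d-1\}$ and define
$$
H_\Xi(s):=\int_{\{\zeta\in\mathbb R^{d-1}:\ s^2+|\zeta|^2\le\Xi^2\}}(1+s^2+|\zeta|^2)^{-\ell/2}\,d\zeta .
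$$
Then $0\le H_\Xi(s)\le H_\Xi(0)$. For fixed $s$, this quantity is asymptotic to a constant times $\Xi^{d-1}$ if $\ell=0$, and to a constant times $\log\Xi$ if $\ell=d-1$. The constants are positive and independent of $s$.

Let $k\in L^1(\mathbb R)$ and $y\neq0$. Slicing perpendicular to $y$ and using dominated convergence gives
$$
\frac1{H_\Xi(0)}\int_Kk(y\cdot\xi)\langle\xi\rangle^{-\ell}\,d\xi
=\int k(|y|s)\,\frac{H_\Xi(s)}{H_\Xi(0)}\,ds
\ \longrightarrow\ \frac1{|y|}\int k .\tag{B.3}
$$
Take $k(s)=e^{is}\eta(s)$. Its integral is $\pi/\sinh(\pi/2)$ for the first choice of $\eta$ and $\pi/e$ for the second. By Fatou's lemma, the integral over $K$ in Eq. (B.3) has $L^2(B)$ norm $\gtrsim H_\Xi(0)$. Since $|y|^{-1}$ is integrable on $B$ for $d\ge2$, the same slicing gives
$$
\iint_{B\times K}\eta(y\cdot\xi)\langle\xi\rangle^{-\ell}\,d\xi\,dy\le CH_\Xi(0).\tag{B.4}
$$

(b) Test with $v=\mathbf 1_K$ and use $\ell=0$. This gives $\|T\|\gtrsim\Xi^{d-1}/\Xi^{d/2}$. Since $0<\eta\le1$, Eq. (B.4) gives $\|g\|_q\lesssim\Xi^{(d-1)/q}$.

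(c) Test with $v=\mathbf 1_K\langle\xi\rangle^{-d/2}$, whose norm has order $(\log\Xi)^{1/2}$, and use $\ell=d-1$. This gives $\|T\|\gtrsim(\log\Xi)^{1/2}$. For $d\ge3$ we have $(d/2-1)q_d=d-1$, so Eq. (B.4) gives $\|g\|_{q_d}\lesssim(\log\Xi)^{1/q_d}$. For $d=2$ we have $\|g\|_\infty=1$. In both cases $1/2-1/q_d=1/(2d-2)$.

(d) By the Riemann–Lebesgue lemma,
$$
\operatorname{Re}\langle T\mathbf 1_K,\mathbf 1_B\rangle=\iint_{B\times K}\cos^2(y\cdot\xi)\,d\xi\,dy=\big(\tfrac12+o(1)\big)|B||K| .
$$
Thus $\|T\|\gtrsim\Xi^{d/2}$, while $\|g\|_q\lesssim\Xi^{d/q}$. ∎

**Proof of the lower bound in Remark 4.2.** Use Eq. (B.3) with $\ell=0$ and $k(s)=e^{is}(e^{i\delta t\eta(s)}-1)$. This function is integrable, and $\int k=i\delta t\int e^{is}\eta(s)\,ds+O(\delta^2)$. For small fixed $\delta$, testing with $\mathbf 1_K$ gives an error $\gtrsim\delta\,\Xi^{d/2-1}$ for all large $\Xi$. ∎

## References

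Basu, S., Guo, S., Zhang, R., Zorin-Kranich, P., 2026. A stationary set method for estimating oscillatory integrals. J. Eur. Math. Soc. 28, 2067–2100.

Calderón, A.P., Vaillancourt, R., 1971. On the boundedness of pseudo-differential operators. J. Math. Soc. Japan 23, 374–378.

Carbery, A., Christ, M., Wright, J., 1999. Multidimensional van der Corput and sublevel set estimates. J. Amer. Math. Soc. 12, 981–1015.

Cluckers, R., Comte, G., Miller, D.J., Rolin, J.-P., Servi, T., 2018. Integration of oscillatory and subanalytic functions. Duke Math. J. 167, 1239–1309.

Cluckers, R., Miller, D.J., 2011. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. Duke Math. J. 156, 311–348.

Coifman, R.R., Meyer, Y., 1978. Au delà des opérateurs pseudo-différentiels. Astérisque 57.

van den Dries, L., Macintyre, A., Marker, D., 1994. The elementary theory of restricted analytic fields with exponentiation. Ann. of Math. 140, 183–205.

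van den Dries, L., Miller, C., 1996. Geometric categories and o-minimal structures. Duke Math. J. 84, 497–540.

Eiras, F., Bibi, A., Bunel, R., Dvijotham, K., Torr, P., Kumar, M.P., 2024. Efficient error certification for physics-informed neural networks. International Conference on Machine Learning.

Fefferman, C., 1971. On the divergence of multiple Fourier series. Bull. Amer. Math. Soc. 77, 191–195.

Kenig, C.E., Staubach, W., 2007. Ψ-pseudodifferential operators and estimates for maximal oscillatory integrals. Studia Math. 183, 249–258.

Macintyre, A., Sontag, E.D., 1993. Finiteness results for sigmoidal "neural" networks. ACM Symposium on Theory of Computing.

Mukherjee, A., Fitzsimmons, M., Del Rey Fernández, D.C., Liu, J., 2026. Rigorous error certification for neural PDE solvers: From empirical residuals to solution guarantees. arXiv:2603.19165.

N'guessan, G.L.R., Kim, B.J., 2026. MiNO: Cotangent-bundle propagator learning for PDEs. arXiv:2608.15187.

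Phong, D.H., Stein, E.M., Sturm, J., 2001. Multilinear level set operators, oscillatory integral operators, and Newton polyhedra. Math. Ann. 319, 573–596.

Rosenblatt, M., 1952. Remarks on a multivariate transformation. Ann. Math. Statist. 23, 470–472.

Simon, B., 1992. The Weyl transform and $L^p$ functions on phase space. Proc. Amer. Math. Soc. 116, 1045–1047.

Strichartz, R.S., 1981. $L^p$ estimates for Radon transforms in Euclidean and non-Euclidean spaces. Duke Math. J. 48, 699–727.
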